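\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{theosec}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem*{coro}{Corollary}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\Large The Best-Guess Reduction without Independence:\\ A Tight Bound for Additive Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yao's \emph{Best-Guess} reduction sells $k$ items to $n$ additive bidders by running, for each bidder, an optimal one-bidder mechanism on the items for which that bidder bids highest. Yao proved that, for independent items, the better of this reduction and the Vickrey auction earns $1/9$ of the optimal revenue of dominant-strategy, ex post individually rational mechanisms. We remove the independence assumption and find the exact constant. First, for \emph{every} joint distribution of the $nk$ values, the same mechanism earns at least $1/\gamma$ of this optimum, where $\gamma=3.146\ldots$ is the larger root of $\gamma-\ln\gamma=2$. Second, no dominant-strategy mechanism that sells each item only to a highest bidder has a better guarantee for all $n$ and $k$, even if the bidders are independent. Third, for independent items and arbitrarily correlated bidders, the factor is at most $2+\ln(\pi^2/6)<2.498$, provided that ties are resolved by a fixed priority order or have probability zero. In that setting the factor cannot be below $2$.
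\end{abstract}

\section{Introduction}

A seller has $k$ items and faces $n$ bidders with additive valuations drawn from a known joint distribution. Maximizing revenue involves two difficulties. Each bidder has many private values, and the bidders compete for a limited supply. The first difficulty is present with a single bidder, and much of the literature is devoted to it. It is natural to ask how much the second one adds.

Yao \cite{Yao} gave an answer for independent items. His Best-Guess reduction lets only the highest bidder for an item receive it. This removes all competition for supply and leaves $n$ separate one-bidder problems. His main theorem on the reduction \cite[Theorem 2]{Yao} says that it loses at most a factor $9$ against any dominant-strategy mechanism, if the seller may fall back on the Vickrey auction. The proof rests on the one-bidder \emph{$\beta$-Exclusion Theorem}, which is false for correlated items (see Section 4). Two questions arise. Does the reduction itself need independence? And how much revenue does it really lose?

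We show that no independence is needed and that the worst-case loss is exactly $\gamma=3.146\ldots$. Thus, for arbitrary distributions, the dominant-strategy problem with $n$ additive bidders reduces to the one-bidder problem at a small constant cost. The reduction also preserves approximation well: a one-bidder ratio $\alpha$ becomes an $n$-bidder ratio of at most $\alpha+\sqrt{2\alpha}+1$. The corresponding bound in \cite{Yao} is $8\alpha+9$, for independent items. Under Yao's own hypothesis of independent items, and with ties resolved by priority, we lower the factor $9$ to less than $2.498$. The exact constant in this last case remains open; it is at least $2$.

\emph{Related Work:} For one item, Best-Guess is essentially Ronen's lookahead auction \cite{Ronen}, which has the tight ratio $2$ under arbitrary correlation. See \cite{CFK,DFK} for other single-parameter extensions. For many items with all $nk$ values independent, Cai, Devanur and Weinberg \cite{CDW} obtained a factor $8$ with simple mechanisms, against the stronger Bayesian benchmark. For one bidder with independent items, the factor $6$ of Babaioff et al.\ \cite{BILW} for the better of separate selling and bundling was recently lowered to $1+\pi^2/6$ by Huang \cite{Huang} and to $2.5$ by Giannakopoulos and Hahn \cite{GH}. Simple one-bidder mechanisms also have guarantees under restricted forms of dependence \cite{BDHS,CO}. Under arbitrary dependence, deterministic mechanisms have no finite guarantee even for one bidder \cite{BCKW,HN}. Our theorems, like Yao's Theorem 2, therefore allow general one-bidder mechanisms. We know of no earlier constant bound for the reduction with arbitrarily correlated items.

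Our proofs borrow several ideas. Discounting all prices to make a menu robust is an argument attributed to Nisan; see \cite{BBHM,RW}. The version closest to ours is \cite[Proposition 7.7]{KMSSW}, where the error depends only on the option originally chosen. Averaging over a log-uniform discount comes from Chawla, Teng and Tzamos \cite[Lemma 3.1]{CTT}, who build on \cite{BCKW}. What is new in our upper bound is that the errors of all $n$ bidders can be charged to a single Vickrey auction. Lemmas 2.1 and 7.2 use constructions from \cite{Yao}. Lemma 7.4 adapts Huang's entropy argument \cite{Huang}. The function to which we apply that argument is not monotone, so we need a different boundary inequality (Lemma 7.3).

\section{Preliminaries}

\subsection{Basic Concepts}

We mostly follow the notation of \cite{Yao}. Bidder $i$ has value $x_i^j\ge 0$ for item $j$, and the matrix $x=(x_i^j)$ has distribution $\cF$. Its $i$th row is $x_i$, and $x_{-i}$ denotes the other rows. The \emph{items are independent} if the columns are independent, and the \emph{bidders are independent} if the rows are. We write $\cL$ for a one-bidder distribution. The operations $\wedge$ (minimum), $\vee$ (maximum) and $(\cdot)^+$ act on vectors coordinatewise.

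A mechanism maps each bid matrix $x\in[0,\infty)^{nk}$ to probabilities $q_i^j(x)$ with $\sum_i q_i^j(x)\le 1$, and to payments $s_i(x)$. It is \emph{DSIR-DSIC} (ex post individually rational and dominant-strategy incentive compatible) if, for all $i$, $x$ and $\hat x_i$,
\[
x_i\cdot q_i(x)-s_i(x)\ \ge\ \max\{0,\ x_i\cdot q_i(\hat x_i,x_{-i})-s_i(\hat x_i,x_{-i})\}.
\]
For one bidder we say \emph{IR-IC}. The supremum of the expected revenue over these mechanisms is $REV(\cF)$. The supremum over the deterministic ones, with all $q_i^j(x)\in\{0,1\}$, is $DREV(\cF)$.

Let $B(x_{-i})$ be the vector with coordinates $\max_{i'\ne i}x_{i'}^j$. Let $x^{j[\mathrm{2nd}]}$ be the second highest value for item $j$. Both are zero if $n=1$. The Vickrey auction earns
\[
V(\cF)=E\Big(\sum_j x^{j[\mathrm{2nd}]}\Big).
\]

We use the following standard facts.
\begin{itemize}
\item Replacing $s_i(x)$ by $s_i(x)-s_i(0,x_{-i})$ preserves DSIR-DSIC, lowers no payment, and makes every payment nonnegative. When bounding revenue from above, we therefore assume nonnegative payments.
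\item The utility $u(x)=x\cdot q(x)-s(x)$ of an IR-IC mechanism equals $\max_{\hat x}\,(x\cdot q(\hat x)-s(\hat x))$. So $u$ is nonnegative and convex, it is nondecreasing and $1$-Lipschitz in each coordinate, and $q(x)$ is a subgradient at $x$.
\item An IR-IC mechanism for one item of random value $v$ earns at most $\sup_p p\Pr\{v\ge p\}$, even if the constraints are imposed only on the support of $v$ \cite{Myerson}.
\end{itemize}

\subsection{Exclusive Mechanisms and the Best-Guess Reduction}

\begin{defi}[\cite{Yao}]
Let $\beta\in[0,\infty)^k$. A one-bidder mechanism is \emph{$\beta$-exclusive} if $x^j\le\beta^j$ implies $q^j(x)=0$. The supremum of the revenues of $\beta$-exclusive IR-IC mechanisms on $\cL$ is $REV^X(\cL,\beta)$.
\end{defi}

Write $(\cL-\beta)^+$ for the distribution of the \emph{surplus} $y=(x-\beta)^+$ when $x\sim\cL$. The \emph{$\beta$-shift} of a one-bidder mechanism $(q,s)$ is given by
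\[
q'^j(x)=q^j(y)\,\ind[x^j>\beta^j],\qquad s'(x)=s(y)+\beta\cdot q'(x).
\]

\begin{lemm}[{cf.\ \cite[Section 7]{Yao}}]
The $\beta$-shift of an IR-IC mechanism $M$ is IR-IC and $\beta$-exclusive. It earns at least as much on $\cL$ as $M$ earns on $(\cL-\beta)^+$. In particular, $REV((\cL-\beta)^+)\le REV^X(\cL,\beta)$.
\end{lemm}

\begin{proof}
A bidder with values $x$ who reports $\hat x$, with surplus $\hat y$, gets
\[
(x-\beta)\cdot q'(\hat x)-s(\hat y)\le y\cdot q(\hat y)-s(\hat y)\le u(y).
\]
A truthful report gives exactly $u(y)\ge 0$. Finally, $s'(x)\ge s(y)$.
\end{proof}

\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
\textbf{\emph{Best-Guess Reduction}} \cite{Yao}

\smallskip
For each bidder $i$, let $\beta_i=B(x_{-i})$ and let $\cL_i$ be the conditional distribution of $x_i$ given $x_{-i}$. Apply to the bid $x_i$ an optimal $\beta_i$-exclusive IR-IC mechanism for $\cL_i$.
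\end{minipage}}
\end{center}

At most one bidder is eligible for each item, and no bidder can influence the mechanism that he faces. So the reduction is feasible and DSIR-DSIC. Its revenue is\footnote{If a supremum is not attained, one takes a nearly optimal mechanism. All mechanisms are assumed measurable. Every lower bound that we prove on an exclusive revenue is witnessed by an explicit family with finitely many real parameters (prices, fees, or transformations of a given mechanism). The choices can therefore be made measurably in $x_{-i}$, and we do not return to this point.}
\[
BGR(\cF)=\sum_{i=1}^n E_{x_{-i}}\big(REV^X(\cL_i,\beta_i)\big).
\]
Yao's \emph{Mechanism BG} runs the reduction or the Vickrey auction, whichever is better for $\cF$. It earns $BG(\cF)=\max\{BGR(\cF),V(\cF)\}$.

\section{Main Results}

We begin with the one-bidder inequality that replaces the $\beta$-Exclusion Theorem. It makes no assumption on the distribution.

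\begin{theo}
Let $\cL$ be any distribution on $[0,\infty)^k$, let $\beta\in[0,\infty)^k$, and let $0<\lambda<1$. Every IR-IC mechanism $(q,s)$ satisfies
\[
(1-\lambda)\,E_{x\sim\cL}(s(x))\ \le\ E_{x\sim\cL}\big((x\wedge\beta)\cdot q(x)\big)+\ln(1/\lambda)\,REV((\cL-\beta)^+).
\]
If the mechanism is deterministic, $REV$ may be replaced by $DREV$.
\end{theo}

Summing this inequality over the bidders gives our main theorem. Throughout, $\gamma=3.14619\ldots$ is the solution of $\gamma-\ln\gamma=2$ with $\gamma>1$.

\begin{theo}
For every distribution $\cF$ on $[0,\infty)^{nk}$ and every $0<\lambda<1$,
\[
(1-\lambda)\,REV(\cF)\le\ln(1/\lambda)\,BGR(\cF)+V(\cF).
\]
In particular, $BG(\cF)\ge REV(\cF)/\gamma$. If the reduction may use only deterministic one-bidder mechanisms, both statements hold with $DREV(\cF)$ in place of $REV(\cF)$.
\end{theo}

The one-bidder problems need not be solved exactly.

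\begin{coro}
Let $\cF$ be arbitrary and $\alpha\ge1$. Suppose that, for each $i$ and $x_{-i}$, the reduction uses either a $\beta_i$-exclusive IR-IC mechanism earning at least $REV^X(\cL_i,\beta_i)/\alpha$, or the $\beta_i$-shift of an IR-IC mechanism that is $\alpha$-approximately optimal for $(\cL_i-\beta_i)^+$. Then its revenue $BGR_\alpha(\cF)$ satisfies
\[
REV(\cF)\le\big(\alpha+\sqrt{2\alpha}+1\big)\max\{BGR_\alpha(\cF),V(\cF)\}.
\]
\end{coro}

For these two options, \cite{Yao} gives the factors $8\alpha+1$ and $8\alpha+9$ when the items are independent.

The constant $\gamma$ is best possible. Call a mechanism \emph{top-only} for $\cF$ if, on the support of $\cF$, it gives each item only to bidders with the highest value for it. Both branches of Mechanism BG are top-only.

\begin{theo}
For every $g<\gamma$ there are $n=k$ and a finitely supported $\cF$ with independent bidders such that $DREV(\cF)>gn$, while every top-only DSIR-DSIC mechanism earns at most $n$. In this distribution every item always has a unique highest bidder.
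\end{theo}

Theorems 2 and 3 show that the supremum of $REV(\cF)/BG(\cF)$ over all $n$, $k$ and $\cF$ is exactly $\gamma$.

Finally we return to independent items. The reduction above discards an item whose highest bids are tied. In the \emph{tie-broken} reduction, the lowest-numbered of the highest bidders remains eligible, provided that his bid is positive. Its revenue $BGR^*(\cF)$ is defined formally in Section 7. It is top-only, and $BGR^*(\cF)\ge BG(\cF)$, so its worst-case ratio over all distributions is also $\gamma$.

\begin{theo}
If the items are independent, then
\[
REV(\cF)\le\Big(2+\ln\frac{\pi^2}{6}\Big)BGR^*(\cF).
\]
If, in addition, ties for a positive highest value have probability zero, the same bound holds with $BGR(\cF)$. Neither statement holds with a constant below $2$.
\end{theo}

Theorems 1--4 are proved in Sections 4--7, respectively. One auxiliary lemma is proved in the Appendix.

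\section{Theorem 1: Exclusion with Correlated Items}

Lowering a bidder's values from $x$ to $y=(x-\beta)^+$ can make his payment collapse. We show that the payment is recovered, on average, when all prices are discounted. The error involves only the items that the bidder was originally receiving.

\begin{lemm}
Let $(q,s)$ be IR-IC, let $0\le y\le x$, and let $0<\lambda<1$. Then
\[
(1-\lambda)s(x)\le (x-y)\cdot q(x)+\int_\lambda^1 s(y/\mu)\ud\mu .
\]
\end{lemm}

\begin{proof}
For $\mu>0$ put
\[
f(\mu)=\mu\,u(y/\mu)=\max_{\hat x}\big(y\cdot q(\hat x)-\mu s(\hat x)\big).
\]
The maximum is attained at $\hat x=y/\mu$. Hence $f$ is finite and convex on $(0,\infty)$, and $-s(y/\mu)$ is a subgradient at $\mu$. As in \cite[Lemma 3.1]{CTT}, this gives
\[
f(\lambda)-f(1)=\int_\lambda^1 s(y/\mu)\ud\mu .
\]
Taking $\hat x=x$ in the maximum, we get
\[
f(\lambda)\ge y\cdot q(x)-\lambda s(x)=u(x)-(x-y)\cdot q(x)+(1-\lambda)s(x).
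\]
Since $u$ is nondecreasing, $f(1)=u(y)\le u(x)$. Subtracting proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem 1]
We may assume $s\ge0$. Let $x\sim\cL$ and $y=(x-\beta)^+$, so that $x-y=x\wedge\beta$. For each fixed $\mu>0$, the mechanism $y\mapsto(q(y/\mu),\,\mu s(y/\mu))$ is IR-IC. Therefore
\[
E(s(y/\mu))\le\frac1\mu\,REV((\cL-\beta)^+).
\]
Take expectations in Lemma 4.1. All terms are nonnegative, so the expectation and the integral may be exchanged, and $\int_\lambda^1\ud\mu/\mu=\ln(1/\lambda)$. If $(q,s)$ is deterministic, so are the rescaled mechanisms, which gives the last claim.
\end{proof}

\emph{Remark:} Yao's $\beta$-Exclusion Theorem states that, for independent items,
\[
E\Big(s(x)-\sum_{j:\,x^j\le\beta^j}x^jq^j(x)\Big)\le 8\,REV^X(\cL,\beta).
\]
For correlated items no constant works. Let $v\in[1,K]$ have $\Pr\{v\ge t\}=1/t$ for $1\le t\le K$, and take $x=(v,K-v)$ and $\beta=(0,K)$. Selling the pair at price $K$ makes the left side $E(v)=1+\ln K$. A $\beta$-exclusive mechanism can sell only the first item and earns at most $1$. The same example shows that the factor $1-\lambda$ in Theorem 1 cannot be replaced by $1$, whatever constant replaces $\ln(1/\lambda)$.

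\section{Proof of Theorem 2}

The error terms of all the bidders together cost only one Vickrey auction.

\begin{lemm}
Every mechanism satisfies $\sum_i E\big((x_i\wedge\beta_i)\cdot q_i(x)\big)\le V(\cF)$.
\end{lemm}

\begin{proof}
For all $i$ and $j$ we have $\min\{x_i^j,\beta_i^j\}\le x^{j[\mathrm{2nd}]}$. Multiply by $q_i^j(x)$, sum over $i$ and $j$, and use $\sum_iq_i^j(x)\le1$.
\end{proof}

Define
\[
S(\cF)=\sum_{i=1}^nE_{x_{-i}}\big(REV((\cL_i-\beta_i)^+)\big).
\]
Take a DSIR-DSIC mechanism with nonnegative payments. For fixed $i$ and $x_{-i}$, it induces an IR-IC mechanism for bidder $i$. Apply Theorem 1 to that mechanism with $\cL_i$ and $\beta_i$, average over $x_{-i}$, and sum over $i$. Using Lemma 5.1 and taking the supremum over mechanisms, we obtain
\begin{equation}\label{eq:main}
(1-\lambda)\,REV(\cF)\le\ln(1/\lambda)\,S(\cF)+V(\cF).
\end{equation}
Lemma 2.1 gives $S(\cF)\le BGR(\cF)$, which proves the first inequality of Theorem 2. With $\lambda=1/\gamma$ it yields
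\[
\frac{\gamma-1}{\gamma}\,REV(\cF)\le(\ln\gamma+1)\,BG(\cF)=(\gamma-1)\,BG(\cF).
\]
Hence $REV(\cF)\le\gamma\,BG(\cF)$. For the deterministic statement, use the last claim of Theorem 1 and note that the shift of a deterministic mechanism is deterministic. This proves Theorem 2. \qed

\begin{proof}[Proof of the Corollary]
By Lemma 2.1, either option gives $S(\cF)\le\alpha\,BGR_\alpha(\cF)$. Let $A=\max\{BGR_\alpha(\cF),V(\cF)\}$, let $a=\sqrt{2/\alpha}$, and let $1/\lambda=1+a+a^2/2$. Then $\ln(1/\lambda)\le a$ and $1-\lambda=\lambda(a+a^2/2)$. So Eq.~\eqref{eq:main} gives
\[
\lambda(a+a^2/2)\,REV(\cF)\le(\alpha a+1)A=\alpha(a+a^2/2)A .
\]
Thus $REV(\cF)\le(\alpha/\lambda)A=(\alpha+\sqrt{2\alpha}+1)A$.
\end{proof}

\section{Optimality of the Constant}

In this section we prove Theorem 3. Each bidder will be the highest bidder for exactly one item, from which a top-only mechanism can earn at most $1$. A bidder whose value for that item is a large number $t$ will also want $p-t$ cheap items that other bidders leave behind. His total value is then close to $p$ whatever $t$ is, so one price extracts nearly all of it. The constant $\gamma$ marks the point at which the cheap items run out.

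\subsection{The Distribution}

Choose $g'$ with $\max\{g,1\}<g'<\gamma$. For an integer $\ell\ge2$, put $p=\lceil g'\ell\rceil$. Let $v$ take values in $\{1\}\cup\{\ell,\dots,p\}$, with
\[
\Pr\{v=1\}=1-\frac1\ell,\qquad \Pr\{v=t\}=\frac1{t(t+1)}\ \ (\ell\le t<p),\qquad \Pr\{v=p\}=\frac1p .
\]
Then $t\Pr\{v\ge t\}=1$ at every point $t$ of the support. As $\ell\to\infty$,
\[
d:=\sum_{t=\ell}^{p-1}\frac{p-t}{t(t+1)}=\frac p\ell-1-\sum_{t=\ell+1}^{p}\frac1t\ \longrightarrow\ g'-1-\ln g' .
\]
The limit is less than $\gamma-1-\ln\gamma=1$. Fix $\ell$ so large that $d<1-1/\ell$ and $(p-1)/\ell>g$. There are then positive rationals $f_\ell,\dots,f_{p-1}$ with sum $1$ such that
\begin{equation}\label{eq:supply}
f_t\Big(1-\frac1\ell\Big)>\frac{p-t}{t(t+1)}\qquad(\ell\le t<p).
\end{equation}

Let $N$ be a large multiple of the denominators of the $f_t$, and let $n=k=N^2$. We call bidder $i$ the \emph{owner} of item $i$. Divide the bidders, together with their items, into $N$ groups of size $N$. In each group, assign \emph{color} $t$ to exactly $f_tN$ items, for $\ell\le t<p$.

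Draw $v_1,\dots,v_n$ independently from the distribution of $v$. Bidder $i$ values item $i$ at $v_i$. If $\ell\le v_i<p$, he also values every other item of color $v_i$ at $1-1/p$. All remaining values are zero. The bidders are independent, and each item has its owner as its unique highest bidder.

\subsection{Comparing the Revenues}

\begin{lemm}
Every top-only DSIR-DSIC mechanism earns at most $n$.
\end{lemm}

\begin{proof}
Fix $i$ and $x_{-i}$ in the support. Bidder $i$ can receive only item $i$, and his valuation is determined by $v_i$. The mechanism therefore induces a one-item mechanism that is IR-IC on the support of $v$. Its revenue is at most $\max_t t\Pr\{v\ge t\}=1$.
\end{proof}

\begin{lemm}
If $N$ is large enough, then $DREV(\cF)>gn$.
\end{lemm}

\begin{proof}
Visit the bidders one at a time, group by group. The bidders of group $1$ are offered nothing. A bidder $i$ of group $h\ge2$ may buy at most one of the following bundles, each at price $p-1$:
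\begin{itemize}
\item \emph{bundle $p$}, which is item $i$ alone;
\item \emph{bundle $t$}, for $\ell\le t<p$, which is item $i$ together with the first $p-t$ unsold items of color $t$ in group $h-1$. It is offered only if that many remain.
\end{itemize}
Item $i$ is available at this time, because it is offered only to its owner and to the next group. The mechanism selects the option that is best for the bidder according to his bid, possibly the option of buying nothing. It breaks ties in favor of fewer items. A bidder's menu depends only on earlier bids, so the mechanism is feasible, deterministic and DSIR-DSIC.

A bidder with $v_i=1$ buys nothing, since $p\ge3$. A bidder of a group $h\ge2$ with $v_i=p$ buys bundle $p$. If $v_i=t$ with $\ell\le t<p$, then bundle $t$ gives utility
\[
t+(p-t)\Big(1-\frac1p\Big)-(p-1)=\frac tp>0,
\]
and any other bundle gives $t-(p-1)\le0$. Such a bidder buys bundle $t$ if it is offered, and nothing otherwise.

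For $h\ge2$, let $\mathcal{E}_h$ be the following event: for every color $t$, the number of items of color $t$ in group $h-1$ whose owners have $v_i=1$ is at least $p-t$ times the number of bidders in group $h$ with $v_i=t$. By Eq.~\eqref{eq:supply} and the law of large numbers, $\Pr(\mathcal{E}_h)=1-\epsilon_N$, where $\epsilon_N$ does not depend on $h$ and tends to $0$ as $N\to\infty$.

On $\mathcal{E}_h$, every bidder of group $h$ with $v_i\ge\ell$ buys. So the expected number of buyers in that group is at least $N(1/\ell-\epsilon_N)$. The revenue is at least
\[
(N-1)N\Big(\frac1\ell-\epsilon_N\Big)(p-1).
\]
Since $(p-1)/\ell>g$, this exceeds $gN^2$ for large $N$.
\end{proof}

Lemmas 6.1 and 6.2 prove Theorem 3. \qed

\section{Independent Items}

We now prove Theorem 4. To handle ties, we let a threshold be either open or closed. Given $\beta$, an \emph{eligibility rule} $H=(H^1,\dots,H^k)$ has each $H^j$ equal to $(\beta^j,\infty)$ or $[\beta^j,\infty)$, with $0\notin H^j$. A one-bidder mechanism is \emph{$H$-exclusive} if $x^j\notin H^j$ implies $q^j(x)=0$. Let $REV^X(\cL,H)$ be the supremum of the revenues of $H$-exclusive IR-IC mechanisms.

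Given $x_{-i}$, let $H_i^j$ be the set of positive bids that make $i$ the lowest-numbered highest bidder for item $j$. This is an eligibility rule for $\beta_i$, and at most one bidder is eligible for each item. The tie-broken reduction uses $H_i$-exclusive mechanisms and earns
\[
BGR^*(\cF)=\sum_{i=1}^nE_{x_{-i}}\big(REV^X(\cL_i,H_i)\big).
\]
Every $\beta_i$-exclusive mechanism is $H_i$-exclusive. So is the mechanism that sells each eligible item $j$ at price $\beta_i^j$. Hence $BGR^*(\cF)\ge BG(\cF)$.

\begin{defi}
The \emph{optimal net revenue} $REV^N(\cL,\beta)$ is the supremum of $E_{x\sim\cL}\big(s(x)-(x\wedge\beta)\cdot q(x)\big)$ over all IR-IC mechanisms $(q,s)$.
\end{defi}

Write $\zeta=\pi^2/6$. Theorem 4 will follow from a one-bidder statement.

\begin{theosec}
Let $\cL$ be a product distribution and $H$ an eligibility rule for $\beta$. Put $R=REV^X(\cL,H)$ and $b=\sum_j\beta^j\Pr\{x^j\in H^j\}$. Then
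\[
REV^N(\cL,\beta)+b\le(2+\ln\zeta)R .
\]
\end{theosec}

Fix $\cL$, $\beta$ and $H$, and assume $R<\infty$. For $x\sim\cL$, let $\tilde x^j=x^j\,\ind[x^j\in H^j]$, and let $\tilde\cL$ be the distribution of $\tilde x$. Note that $(\tilde x-\beta)^+=(x-\beta)^+$. Put
\[
Y(x)=\sum_j(x^j-\beta^j)^+,\qquad \rho=\sum_j\sup_{p>0}\,p\Pr\{\tilde x^j\ge p\}.
\]
We will pass from $\cL$ to $\tilde\cL$, bound the total revenue on $\tilde\cL$, and insert that bound into Theorem 1.

\subsection{Three Exclusive Mechanisms}

\begin{lemm}
\emph{(a)} $REV((\cL-\beta)^+)\le R$. \ \emph{(b)} $b\le\rho\le R$. \ \emph{(c)} For every $t\ge0$, we have $(t+b)\Pr\{Y\ge t\}\le R$.
\end{lemm}

\begin{proof}
Part (a) follows from Lemma 2.1.

For (b), a price $p\le\beta^j$ earns at most $\beta^j\Pr\{x^j\in H^j\}$ from $\tilde x^j$, and prices in $H^j$ attain or approach this amount. So $b\le\rho$, and the $j$th supremum in $\rho$ may be restricted to $p\in H^j$. Selling the items separately at such prices is $H$-exclusive, which gives $\rho\le R$.

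For (c), charge an entry fee $t$ for the right to buy items at the prices $\beta^j$. The bidder enters when $Y\ge t$, and then takes the items with $x^j\in H^j$. This is an $H$-exclusive IR-IC mechanism, with revenue
\[
t\Pr\{Y\ge t\}+\sum_j\beta^j\Pr\{x^j\in H^j,\ Y\ge t\}.
\]
Harris's inequality \cite{Harris} says that two increasing events are nonnegatively correlated under a product distribution. Hence the sum is at least $b\Pr\{Y\ge t\}$.
\end{proof}

\subsection{Erasing the Ineligible Values}

The next lemma follows the construction in \cite[Section 4]{Yao}.

\begin{lemm}
$REV^N(\cL,\beta)\le REV^N(\tilde\cL,\beta)$.
\end{lemm}

\begin{proof}
Let $(q,s)$ be IR-IC. For $w\ge0$ with $w^j\notin H^j$ for all $j$, define
\[
q_w^j(x)=q^j(x\vee w)\,\ind[x^j>w^j],\qquad
s_w(x)=s(x\vee w)-\sum_{j:\,x^j\le w^j}w^jq^j(x\vee w).
\]
A bidder with values $x$ who reports $\hat x$ gets at most
\[
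(x\vee w)\cdot q(\hat x\vee w)-s(\hat x\vee w)\le u(x\vee w).
\]
A truthful report gives exactly $u(x\vee w)$. So $(q_w,s_w)$ is IR-IC.

We have $w\le\beta$, and $\tilde x^j>w^j$ holds exactly when $\tilde x^j\in H^j$. Therefore, with $x'=\tilde x\vee w$,
\[
s_w(\tilde x)-(\tilde x\wedge\beta)\cdot q_w(\tilde x)=s(x')-(x'\wedge\beta)\cdot q(x').
\]
For each $w$, the left side has expectation at most $REV^N(\tilde\cL,\beta)$.

Now draw the $w^j$ independently of each other and of $\tilde x$, each from the distribution of $x^j$ given $x^j\notin H^j$. Take $w^j=0$ if that event has probability zero. Since $\cL$ is a product distribution, $x'$ has distribution $\cL$. Averaging over $w$ proves the lemma.
\end{proof}

\subsection{An Upper Bound for Revenue}

Let $D=\prod_j\big(\{0\}\cup[\beta^j,\infty)\big)$. We write $(r,x^{-j})$ for the vector $x$ with its $j$th coordinate replaced by $r$. A term $c\ln(\cdot)$ is read as $0$ when $c=0$.

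\begin{lemm}
Let $x$ have a product distribution on $D$. Let $C\subseteq G\subseteq D$ be Borel sets such that, for every $j$ and every $z\in D$,
\[
z\in G\ \Rightarrow\ (\beta^j,z^{-j})\in G,\qquad\qquad z\in C\ \Rightarrow\ (0,z^{-j})\in C .
\]
Then
\[
\sum_j\Pr\{x^j>0,\ x\notin G,\ (\beta^j,x^{-j})\in G\}\ \ge\ \Pr(C)\ln\frac1{\Pr(G)} .
\]
\end{lemm}

The proof is in the Appendix. Following \cite{Huang}, let $\varphi(a)=a+(1-a)\ln(1-a)$ for $0\le a\le1$. This function is increasing, and $\varphi(1)=1$. The case $\beta=0$ of the next lemma is due to Huang. For our purpose it is essential that the integral involves the surplus $Y$ and not the total value.

\begin{lemm}
$\displaystyle REV(\tilde\cL)\le\rho+\int_0^\infty\varphi(\Pr\{Y>t\})\ud t\le(1+\zeta)R-b$.
\end{lemm}

\begin{proof}
In this proof $x\sim\tilde\cL$. Let $(q,s)$ be IR-IC with $s\ge0$ and utility $u$. Assume first that $x$ is bounded. On $D$ define $W=Y-u$ and
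\begin{align*}
\Delta^j(x)&=\ind[x^j>0]\,\big(u(x)-u(\beta^j,x^{-j})\big),\\
\delta^j(x)&=\ind[x^j>0]\,\big(W(x)-W(\beta^j,x^{-j})\big).
\end{align*}
Since $\Delta^j+\delta^j=(x^j-\beta^j)^+$, we have
\begin{equation}\label{eq:split}
s=\sum_j\big(x^jq^j-\Delta^j\big)+\Big(W-\sum_j\delta^j\Big).
\end{equation}

\emph{Step 1: the first sum.} Fix $j$ and $x^{-j}$, and write $h(r)=u(r,x^{-j})$. Consider the following one-item mechanism. A bid $r\in H^j$ receives the item with probability $q^j(r,x^{-j})$ and pays $r\,q^j(r,x^{-j})-h(r)+h(\beta^j)$. Any other bid receives nothing and pays nothing.

By the subgradient inequality, a bidder with value $r_0$ gets at most $h(r_0)-h(\beta^j)$ from a bid in $H^j$. A truthful bid gives $h(r_0\vee\beta^j)-h(\beta^j)$, which is nonnegative and at least as large. So the mechanism is IR-IC. Its payment at $x^j$ is $x^jq^j-\Delta^j$ almost surely, and $x^j$ is independent of $x^{-j}$. Hence the first sum in Eq.~\eqref{eq:split} has expectation at most $\rho$.

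\emph{Step 2: the remainder.} For every $z\in D$ we have
\[
W(\beta^j,z^{-j})\le W(z).
\]
If $z^j\ge\beta^j$, this holds because $u$ is $1$-Lipschitz in coordinate $j$. If $z^j=0$, it holds because $u$ is nondecreasing and $Y$ does not change. In particular $\delta^j\ge0$.

For $t\ge0$, let $G_t=\{z\in D:W(z)\le t\}$ and $C_t=\{z\in D:Y(z)\le t\}$, with probabilities $m_t$ and $c_t$. Since $u\ge0$, we have $C_t\subseteq G_t$. These sets satisfy the hypotheses of Lemma 7.3, so
\begin{align*}
E\Big(\sum_j\delta^j\Big)&\ge\int_0^\infty\sum_j\Pr\{x^j>0,\ W(\beta^j,x^{-j})\le t<W(x)\}\ud t\\
&\ge\int_0^\infty c_t\ln\frac1{m_t}\ud t .
\end{align*}
Also $E(W)\le\int_0^\infty(1-m_t)\ud t$. The function $m\mapsto1-m+c\ln m$ is nonincreasing for $m\ge c$, and equals $\varphi(1-c)$ at $m=c$. Therefore
\[
E\Big(W-\sum_j\delta^j\Big)\le\int_0^\infty(1-m_t+c_t\ln m_t)\ud t\le\int_0^\infty\varphi(\Pr\{Y>t\})\ud t .
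\]
This proves the first inequality for bounded $x$.

For unbounded $x$, replace each $x^j$ by $x^j\,\ind[x^j\le K]$. The coordinates remain independent and stay in $\{0\}\cup H^j$. Neither $\rho$ nor any tail probability of $Y$ increases. Since $s\ge0$, the new revenue is at least $E\big(s(x)\,\ind[\max_jx^j\le K]\big)$, which tends to $E(s(x))$ as $K\to\infty$.

\emph{Step 3: the integral.} By Lemma 7.1, we have $\Pr\{Y>t\}\le\min\{1,R/(t+b)\}$ for $t>0$, and $b\le R$. Hence
\[
\int_0^\infty\varphi(\Pr\{Y>t\})\ud t\le(R-b)+R\int_1^\infty\varphi(1/t)\ud t .
\]
The expansion $\varphi(a)=\sum_{l\ge1}a^{l+1}/(l(l+1))$ shows that the last integral equals $\sum_{l\ge1}1/(l^2(l+1))=\zeta-1$. Adding $\rho\le R$ gives the second inequality.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem 7.1]
Apply Theorem 1 to $\tilde\cL$ with $\lambda=1/\zeta$. The surplus distribution is $(\cL-\beta)^+$, whose optimal revenue is at most $R$ by Lemma 7.1(a). All revenues on $\tilde\cL$ are finite by Lemma 7.4, so we may rearrange to get
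\[
REV^N(\tilde\cL,\beta)\le\frac1\zeta\,REV(\tilde\cL)+R\ln\zeta .
\]
By Lemmas 7.2 and 7.4,
\begin{align*}
REV^N(\cL,\beta)+b&\le\frac{(1+\zeta)R-b}{\zeta}+R\ln\zeta+b\\
&=(2+\ln\zeta)R-\Big(1-\frac1\zeta\Big)(R-b).
\end{align*}
Since $b\le R$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem 4]
We may assume $BGR^*(\cF)<\infty$, and then $V(\cF)<\infty$. Because the items are independent, each $\cL_i$ is a product distribution. Let
\[
b_i=\sum_j\beta_i^j\Pr\{x_i^j\in H_i^j\mid x_{-i}\}.
\]
An item $j$ with a positive highest value has exactly one eligible bidder, and his threshold is $x^{j[\mathrm{2nd}]}$. Consequently
\begin{equation}\label{eq:b}
\sum_iE(b_i)=V(\cF).
\end{equation}

Take a DSIR-DSIC mechanism with nonnegative payments. For fixed $i$ and $x_{-i}$, Theorem 7.1 gives
\[
E(s_i\mid x_{-i})+b_i\le(2+\ln\zeta)\,REV^X(\cL_i,H_i)+E\big((x_i\wedge\beta_i)\cdot q_i\mid x_{-i}\big).
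\]
Average over $x_{-i}$ and sum over $i$. By Eq.~\eqref{eq:b} and Lemma 5.1,
\[
\sum_iE(s_i)+V(\cF)\le(2+\ln\zeta)\,BGR^*(\cF)+V(\cF).
\]
Cancelling $V(\cF)$ proves the first statement.

If ties for a positive highest value have probability zero, then Eq.~\eqref{eq:b} also holds for the rules $H_i^j=(\beta_i^j,\infty)$. In that case $V(\cF)\le BGR(\cF)$ by Lemma 7.1(b), and the same argument applies to $BGR(\cF)$.

The lower bound is the standard example for the lookahead auction \cite{Ronen}, with one item and two bidders. For $K>1$, bidder $1$ has value $K$ with probability $1/K$ and value $1$ otherwise. Bidder $2$ has value $1-1/K$. A top-only mechanism earns at most $1$. Offering the item to bidder $1$ at price $K$, and then to bidder $2$ at price $1-1/K$, earns $1+(1-1/K)^2$. This tends to $2$ as $K\to\infty$.
\end{proof}

We do not know whether $2+\ln\zeta$ can be replaced by $2$ in Theorem 7.1. If it can, the ratio of the tie-broken reduction for independent items is exactly $2$.

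\section*{Appendix}

\noindent\textbf{Note 1: Proof of Lemma 7.3}

\medskip
Let $c=\Pr(C)$ and $m=\Pr(G)$, so that $c\le m$. The claim is trivial if $c=0$, so assume $c>0$. We use induction on $k$. For $k=0$ we have $c=m=1$, and both sides vanish.

Let $k\ge1$. For $r\in\{0\}\cup[\beta^k,\infty)$, let $C(r)$ and $G(r)$ be the slices of $C$ and $G$ in which the last coordinate equals $r$. Let $c(r)$ and $m(r)$ be their probabilities under the first $k-1$ coordinates, and put $a=m(\beta^k)$. The hypotheses give $G(r)\subseteq G(\beta^k)$ and $C(r)\subseteq C(0)$. Hence
\[
c(r)\le m(r)\le a,\qquad 0<c\le c(0)\le m(0).
\]

Let $\theta=\Pr\{x^k=0\}$. The $k$th term of the sum in the lemma is
\[
d=E\big((a-m(x^k))\,\ind[x^k>0]\big),
\]
and therefore
\[
m+d=\theta\,m(0)+(1-\theta)a .
\]

Each pair of slices satisfies the hypotheses in dimension $k-1$. By induction, the first $k-1$ terms of the sum add up to at least
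\begin{align*}
E\Big(c(x^k)\ln\frac1{m(x^k)}\Big)
&=c\ln\frac1a+E\Big(c(x^k)\ln\frac a{m(x^k)}\Big)\\
&\ge c\ln\frac1a+\theta\,c\ln\frac a{m(0)}\\
&=-c\,\big(\theta\ln m(0)+(1-\theta)\ln a\big)\\
&\ge-c\ln(m+d)\\
&\ge c\ln\frac1m-d .
\end{align*}
The first inequality drops the nonnegative contribution of $x^k>0$ and uses $c(0)\ge c$. The second is the concavity of the logarithm. The third uses $\ln(m+d)\le\ln m+d/m$ and $c\le m$. Adding the $k$th term $d$ completes the induction. \qed

\end{document}
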